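# Certified Progressive Sampling for Convex Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive sampling saves work only if it can tell when more data would no longer help. Provost, Jensen and Oates left this problem of convergence detection open. We study it for linear models with bounded features and a nonnegative, convex, Lipschitz loss. We give a test that certifies that a model's expected loss is within a fixed tolerance of that of every model of norm $O(\sqrt N)$. This class contains the usual regularized model trained on all $N$ examples. The test is valid in every dimension, for every distribution, and for every shape of learning curve.

Let $\gamma$ be the improvement that really remains, and suppose it is a small enough fraction of the tolerance. For logistic regression the test succeeds with $\tilde O(N^{2/3}+\gamma N)$ examples. Up to logarithmic factors, no procedure with the same guarantee does better in the worst case. For any such loss with a Lipschitz derivative, $\tilde O(N^{2/3}+\sqrt\gamma\,N)$ examples suffice. Thus logistic regression whose learning curve approaches the optimum like $n^{-\beta}$ can be stopped, with a guarantee, after $\tilde O(N^{\max\{2/3,\,1/(1+\beta)\}})$ examples.

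## 1 Introduction

A procedure that learns from part of a database has two obligations. It should stop early when the remaining examples have nothing to add, and it should not stop when they do. These conflict, because a learning curve can stay flat for a long time and then improve.

Provost, Jensen and Oates [17] showed that a geometric schedule of sample sizes is asymptotically optimal, provided that convergence can be detected cheaply. Their detector looks for a slope near zero and assumes that the slope does not recover. They named convergence detection as an open problem. The assumption can fail: a recent study finds significant ill behavior in about 15% of empirical learning curves [22].

In this paper we ask for a detector whose answer is a guarantee. This raises three questions.

1. Can convergence be certified, for every distribution, from far fewer examples than the full model uses?
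2. How does the cost depend on the improvement that still remains?
3. What is the least cost that any procedure can achieve?

We consider linear models with bounded features and a nonnegative, convex, Lipschitz loss. We measure quality by expected loss, not by classification accuracy. The benchmark is the best model in a ball of radius $B$. For the usual regularized learner on $N$ examples, $B$ is of order $\sqrt N$. At a fixed tolerance, matching this benchmark takes order $B^2$ examples in the worst case. Certificates based on the sample optimum can need that many even when the current model is exactly optimal.

We show that certification can be polynomially cheaper. Our test never has more than a small chance of certifying a bad model. For logistic regression, it certifies a model whose remaining gain $\gamma$ is small from $\tilde O(B^{4/3}+\gamma B^2)$ examples, and we prove a lower bound that matches up to logarithms. We then combine the test with a geometric schedule. We also show that an exact minimizer of any nonnegative, differentiable, convex, Lipschitz loss can be certified from $\tilde O(B^{4/3})$ examples, whether or not the model is linear. Throughout, $\tilde O$ hides logarithmic factors, with the tolerance and confidence held fixed.

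## 2 Convergence and remaining gain

An example $z$ consists of a label and a feature vector $x$ in the unit ball of $\mathbb R^d$. The dimension $d$ is arbitrary and appears in no upper bound. Examples are independent and identically distributed.

A model $w$ suffers loss $\ell_z(\langle w,x\rangle)$. We assume that every $\ell_z$ is convex, nonnegative and 1-Lipschitz, with $\ell_z(0)\le1$. The logistic loss $\ln(1+e^{-yt})$ and the hinge loss $\max(0,1-yt)$ qualify. The *risk* is $L(w)=\mathbb E\,\ell_z(\langle w,x\rangle)$.

Fix a current model $w_0$ and a radius $B\ge\max(1,\|w_0\|)$.

**Definition 1** *The* remaining gain *of $w_0$ is*
$$\gamma=L(w_0)-\min_{\|w-w_0\|\le B}L(w).$$

The ball contains $0$, so the minimum is at most 1.

We center the loss at $w_0$ by writing $h(t)=\ell_z(\langle w_0,x\rangle+t)$, with the dependence on $z$ suppressed. Let $\alpha=\alpha(z)$ be a subgradient of $h$ at $0$, chosen by any fixed measurable rule. We call $\alpha$ the *slope* of the example, and we put
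$$\omega=|\alpha|,\qquad g=\mathbb E[\alpha x].$$

Let $w_0+\Delta$ attain the minimum in Definition 1, and let $Z=\langle x,\Delta\rangle$. The optimality conditions provide subgradients $\alpha^*\in\partial h(Z)$ with $\mathbb E[\alpha^*x]=-\mu\Delta$. Here $\mu\ge0$, and $\mu=0$ unless $\|\Delta\|=B$. Fix any such $\Delta$ and $\alpha^*$, and put $b=h(0)-h(Z)+\alpha^*Z$. Convexity gives $b\ge0$ and the first relation below. Taking the expectation of $b$ gives the second.
$$\alpha^*t\le h(t)-h(0)+b\quad\text{for all }t,\qquad\qquad B\,\|\mathbb E[\alpha^*x]\|+\mathbb E\,b=\gamma.\tag{1}$$

The cost of our test depends on how far the current slopes are from the optimal ones.

**Definition 2** *Let $\psi(c)=c^2/(|c|+\omega)$, with $\psi(0)=0$. The* slope discrepancy *of $w_0$ is $\tau=\mathbb E\,\psi(\alpha^*-\alpha)$.*

The function $\psi$ is even and convex. It satisfies $\psi(c)\le|c|$ and $\psi(2c)\le4\psi(c)$.

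**Lemma 1** *For the logistic loss, $\tau\le2\gamma$. If every $\ell_z$ has an $H$-Lipschitz derivative, then $\tau\le\sqrt{2H\gamma}$.*

**Proof:** Let $c=\alpha^*-\alpha$. We have $b=\int_0^Z(\alpha^*-h'(t))\,dt$. The integrand has the sign of $Z$, and its absolute value falls from $|c|$ to $0$. So if $h'$ is $K$-Lipschitz between $0$ and $Z$, then $c^2\le2Kb$.

For the logistic loss, $h''\le|h'|$ and $h'$ is monotone. We may therefore take $K=\max(|\alpha|,|\alpha^*|)\le|c|+\omega$, which gives $\psi(c)\le2b$. In the second case, $\tau\le\mathbb E|c|\le\sqrt{2H\,\mathbb Eb}$. Both claims now follow from $\mathbb Eb\le\gamma$. □

## 3 Detecting convergence

### 3.1 Why is the sample optimum not enough?

A standard certificate compares the sample loss of $w_0$ with the least sample loss in the ball. Suppose that $x$ is uniform on $B^2$ orthonormal vectors and that labels are fair coins. The model $0$ is then exactly optimal. Yet in a sample of size $n\ll B^2$, almost every vector appears only once. A model with weights $\pm1$ fits those labels and lowers the sample logistic loss by about $0.38$. This certificate fails until $n$ is of order $B^2$, as does any bound on uniform deviations over the ball.

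Equation (1) suggests a different certificate: slopes that nearly support the loss at $w_0$ and whose mean gradient has norm much less than $1/B$. The difficulty is that $n$ examples reveal a mean gradient only to within about $1/\sqrt n$, which is much larger than $1/B$.

Our test adjusts the slopes of a pilot sample in two ways. A small linear adjustment cancels the gradient in directions that the pilot covers well. A second adjustment, limited by a budget on $\psi$, handles examples whose slopes must change substantially.

The gradient that is left over is still large, but its noise is linear in an independent sample. That noise is therefore nearly orthogonal to the one fixed direction $\Delta$ that matters. The systematic part of the leftover gradient is measured by an inner product of two independent estimates.

### 3.2 The test

Given a tolerance $\varepsilon\in(0,1]$ and a block size $n$, set
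$$\theta=\frac{\varepsilon}{1000},\qquad\kappa=\frac{10\ln n}{\theta^2n},\qquad\rho=\frac{\theta^2}{\kappa B^2}=\frac{\theta^4n}{10B^2\ln n}.$$
For each example define the convex function
$$\varphi(a)=\sup_t\,\bigl[at-(1+2\theta)h(t)+h(0)\bigr].$$
This is the price of using the slope $a$ in a linear lower bound on a slightly inflated loss. The test appears in Figure 1.

> 1. Draw four independent blocks of $n$ examples. Block 0 is the *pilot*. Index its examples by $i$, and write $\hat{\mathbb E}$ for an average over it. Put
> $$\hat\Sigma=\hat{\mathbb E}[\omega xx^\top],\qquad P=(\hat\Sigma+\kappa I)^{-1}.$$
> For $k=1,2,3$, let $g_k$ be the average of $\alpha x$ over block $k$.
>
> 2. For $c\in\mathbb R^n$ and $v\in\mathbb R^d$, define
> $$r_k=g_k+\hat{\mathbb E}[cx]-v,\qquad f_i=\langle x_i,Pr_1\rangle,\qquad a_i=\alpha_i+c_i-\omega_if_i.$$
>
> 3. Using only blocks 0 and 1, find $(c,v)$ that satisfies the following constraints. Reject if there is none.
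>
>    (C1) $\hat{\mathbb E}\,\psi(c)\le\rho$ and $\|v\|\le\theta/B$.
>
>    (C2) $\max_i|f_i|\le\theta$.
>
>    (C3) $\hat{\mathbb E}\,\varphi(a)\le300\,\theta$.
>
> 4. Accept if $U=\langle r_2,Pr_3\rangle\le31\rho$. Otherwise reject.

*Figure 1: The convergence test*

Step 3 is a convex feasibility problem. Projecting $v$ onto the span of blocks 0 and 1 preserves feasibility. The problem thus needs at most $3n$ variables, and it uses the features only through inner products.

**Theorem 1** *Let $n\ge3$ satisfy*
$$n\ \ge\ 100\,B^{4/3}\,\theta^{-2}\ln n.\tag{2}$$
*For every distribution and every loss as in section 2:*

*(a) If $\gamma>\varepsilon$, the test accepts with probability at most $0.1$.*

*(b) If $\gamma\le\theta/3$ and $\tau\le\rho/400$, the test accepts with probability at least $0.9$.*

Combine this with Lemma 1. For the logistic loss, a model with remaining gain $\gamma\le\varepsilon/3000$ is certified from
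$$O\!\left(\Bigl(\frac{B^{4/3}}{\varepsilon^2}+\frac{\gamma B^2}{\varepsilon^4}\Bigr)\ln\frac{2B}{\varepsilon}\right)$$
examples. For a loss with an $H$-Lipschitz derivative, $\gamma$ is replaced by $\sqrt{H\gamma}$. For the hinge loss, $\tau$ is at most the probability that $\alpha\ne\alpha^*$.

The next three subsections prove the theorem. We will use the following consequences of (2):
$$\kappa\le1,\qquad\kappa n\ge10^7,\qquad\frac Bn\le\frac{\theta^2}{100},\qquad n\rho\ge1000,\qquad\kappa n^2\rho^2\ge1000.\tag{3}$$

### 3.3 Three preliminary facts

Write $\|u\|_P^2=\langle u,Pu\rangle$ and $\zeta_k=g_k-g$. Put
$$r=g+\hat{\mathbb E}[cx]-v,$$
so that $r_k=r+\zeta_k$. Let $\Sigma=\mathbb E[\omega xx^\top]$. Since $\alpha^2\le\omega\le1$, the covariance of $\zeta_k$ is at most $\Sigma/n$, and $\operatorname{tr}\Sigma\le1$.

Call the pilot *regular* if $P^{1/2}\Sigma P^{1/2}\preceq2I$. Given a regular pilot, every fixed vector $u$ satisfies
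$$\mathbb E\,\langle u,P\zeta_k\rangle^2\le\frac2n\,\|u\|_P^2.\tag{4}$$

**Lemma 2** *The pilot is regular with probability at least $0.99$.*

**Proof:** We use the intrinsic matrix Bernstein inequality [18, Theorem 7.7.1]. Let $Y_i$ be independent, centered, symmetric matrices with $\lambda_{\max}(Y_i)\le R$ and $\sum_i\mathbb EY_i^2\preceq V$. For $t\ge\|V\|^{1/2}+R/3$, the inequality states that
$$\Pr\Bigl[\lambda_{\max}\Bigl(\sum_iY_i\Bigr)\ge t\Bigr]\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Bigl(-\frac{t^2/2}{\|V\|+Rt/3}\Bigr).$$

Take $A=(\Sigma+\kappa I)^{-1/2}$, $Y_i=A(\Sigma-\omega_ix_ix_i^\top)A/n$ and $R=1/(\kappa n)$. Then $\lambda_{\max}(Y_i)\le1/n\le R$ and $\sum_i\mathbb EY_i^2\preceq R\,A\Sigma A$. Obtain $V$ from the last matrix by raising its top eigenvalue to $R$. Then $\operatorname{tr}V/\|V\|\le1+1/\kappa$.

At $t=1/2$ the bound is at most $4(1+1/\kappa)e^{-3\kappa n/28}$. This is below $0.01$, because $\kappa n\ge10^7\ln n$. Outside this event, $\Sigma+\kappa I\preceq2(\hat\Sigma+\kappa I)$. □

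**Lemma 3** *Condition on a regular pilot, on block 1, and on the pair found in step 3. With probability at least $0.99$,*
$$\bigl|U-\|r\|_P^2\bigr|\le\tfrac12\bigl(\|r\|_P^2+\rho\bigr).$$

**Proof:** The difference $U-\|r\|_P^2$ is the sum of $\langle r,P\zeta_2\rangle$, $\langle r,P\zeta_3\rangle$ and $\langle\zeta_2,P\zeta_3\rangle$. These terms are centered and uncorrelated. Also $\mathbb E\|\zeta_2\|_P^2\le1/(\kappa n)$. By (4) and (3),
$$\operatorname{Var}U\le\frac{4\|r\|_P^2}{n}+\frac{2}{\kappa n^2}\le\frac{(\|r\|_P^2+\rho)^2}{500}.$$
Apply Chebyshev's inequality. □

**Lemma 4** *If $\hat{\mathbb E}\psi(c)\le\rho$ and $|t_i|\le M$ for all $i$, then*
$$\hat{\mathbb E}|ct|\le\rho M+\sqrt{\rho\,\hat{\mathbb E}[\omega t^2]}.$$

**Proof:** Let $X=\hat{\mathbb E}|ct|$. Since $c^2=\psi(c)(|c|+\omega)$, Cauchy–Schwarz gives
$$X^2\le\rho\,\hat{\mathbb E}[(|c|+\omega)t^2]\le\rho MX+\rho\,\hat{\mathbb E}[\omega t^2].$$
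Solve for $X$. □

### 3.4 The test does not stop too early

**Proof of Theorem 1(a):** Recall that $\Delta$ is fixed, $|Z|\le B$, and $\mathbb E\,h(Z)\le1$. Put
$$G=h(0)-h(Z),\qquad W=\mathbb E|\alpha Z|.$$
Then $\mathbb EG=\gamma$ and $|G|\le B$. Since the loss is nonnegative, both $-G$ and $\alpha Z$ are at most $h(Z)$. Hence
$$\mathbb E|G|\le\gamma+2,\qquad W\le-\langle g,\Delta\rangle+2.\tag{5}$$

Assume that the pilot is regular and that the conclusion of Lemma 3 holds. Assume also the following five events. Each fails with probability at most $0.01$, by Markov's or Chebyshev's inequality.

* (E1) $\hat{\mathbb E}G\ge\gamma-\theta(\gamma+2)$. The variance is at most $B(\gamma+2)/n\le\theta^2(\gamma+2)/100$.
* (E2) $\hat{\mathbb E}\,h(Z)\le100$.
* (E3) $\hat{\mathbb E}[\omega Z^2]\le100BW$. The mean is at most $BW$.
* (E4) $|\langle\hat{\mathbb E}[\alpha x]-g_1,\Delta\rangle|\le15\sqrt{BW/n}$. The variance is at most $2BW/n$.
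* (E5) $\kappa|\langle\Delta,P\zeta_1\rangle|\le\theta$. Given a regular pilot, (4) bounds the variance by $2\kappa B^2/n=2\theta^2/(n\rho)\le\theta^2/500$.

All of these hold together with probability at least $0.93$. We show that acceptance then implies $\gamma\le\varepsilon$.

Suppose that the test accepts. Lemma 3 gives $\|r\|_P^2\le63\rho$, so $\|r\|_P\le8\sqrt\rho$.

*We first bound $W$.* By the definition of $r$,
$$-\langle g,\Delta\rangle=-\langle r,\Delta\rangle+\hat{\mathbb E}[cZ]-\langle v,\Delta\rangle.$$
Cauchy–Schwarz, (E3) and $B\sqrt{\rho\kappa}=\theta$ give
$$|\langle r,\Delta\rangle|\le\|r\|_P\bigl(\hat{\mathbb E}[\omega Z^2]+\kappa B^2\bigr)^{1/2}\le80\sqrt{\rho BW}+8\theta.$$
Lemma 4 gives $\hat{\mathbb E}|cZ|\le\rho B+10\sqrt{\rho BW}$, and (C1) gives $|\langle v,\Delta\rangle|\le\theta$. By (5),
$$W\le3+\rho B+90\sqrt{\rho BW}\le3+4051\,\rho B+W/2.$$
Thus $W\le10^4(1+\rho B)$. Since $\rho B^2/n=\theta^2/(\kappa n)$, (3) yields $BW/n\le101\theta^2$. The left side of (E4) is therefore at most $151\theta$.

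*We next bound the gradient of the adjusted slopes in the direction $\Delta$.* Using $\hat\Sigma P=I-\kappa P$,
$$\hat{\mathbb E}[ax]=\hat{\mathbb E}[\alpha x]+\hat{\mathbb E}[cx]-\hat\Sigma Pr_1=\bigl(\hat{\mathbb E}[\alpha x]-g_1\bigr)+v+\kappa Pr+\kappa P\zeta_1.$$
Take the inner product with $\Delta$. The first, second and fourth terms contribute at most $151\theta$, $\theta$ and $\theta$ in absolute value. The third contributes at most $\kappa\|r\|_P\|\Delta\|_P\le8B\sqrt{\rho\kappa}=8\theta$. Hence $|\hat{\mathbb E}[aZ]|\le161\theta$.

*Finally we bound $\gamma$.* The definition of $\varphi$ gives
$$G\le\varphi(a)+2\theta h(Z)-aZ$$
on every pilot example. Average this inequality and use (C3), (E1) and (E2):
$$\gamma-\theta(\gamma+2)\le300\theta+200\theta+161\theta.$$
Therefore $\gamma\le700\theta<\varepsilon$. □

### 3.5 The test stops once the model has converged

**Proof of Theorem 1(b):** We construct one feasible pair with $r=0$. We then show that every feasible pair has small $r$.

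Let $c^*=\alpha^*-\alpha$ and $f_i^\circ=\langle x_i,P\zeta_1\rangle$. Let $O$ be the set of pilot indices with $|\alpha_i^*|<\omega_i/2$, and let $\hat\Sigma_O=\hat{\mathbb E}[1_O\,\omega xx^\top]$. On $O$ we have $|c^*|>\omega/2$, and so $\psi(c^*)\ge\omega/6$. Consequently
$$\operatorname{tr}\hat\Sigma_O\le6\,\hat{\mathbb E}\psi(c^*).\tag{6}$$

Assume that the pilot is regular, and assume the following five events. Each fails with probability at most $0.01$. For (F2) and (F4), this probability is conditional on a regular pilot.

* (F1) $\hat{\mathbb E}\psi(c^*)\le100\tau$. This is Markov's inequality.

* (F2) $\max_i|f_i^\circ|\le\theta$. Each $f_i^\circ$ is an average of $n$ independent centered terms. They are bounded by $2/\kappa$ and have variance at most $2/\kappa$. Bernstein's inequality bounds the failure probability by $2ne^{-n\kappa\theta^2/5}=2/n$.

* (F3) $\|\hat{\mathbb E}[c^*x]-\mathbb E[c^*x]\|^2\le300\tau/n$. Since $(c^*)^2\le3\psi(c^*)$, the mean is at most $3\tau/n$.

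* (F4) $\|\hat\Sigma_OP\zeta_1\|^2\le(200/n)\operatorname{tr}\hat\Sigma_O$. By (4), the mean is at most $(2/n)\operatorname{tr}(\hat\Sigma_OP\hat\Sigma_O)$. Also $\hat\Sigma_OP\hat\Sigma_O\preceq\hat\Sigma_O$, because $\hat\Sigma_O\preceq P^{-1}$.

* (F5) $\hat{\mathbb E}[2\theta h(0)+2b]\le300\theta$. By (1), the mean is at most $2\theta(1+\gamma)+2\gamma\le3\theta$.

*A feasible pair.* Define
$$c_i^\circ=c_i^*+1_O(i)\,\omega_if_i^\circ,\qquad v^\circ=g+\hat{\mathbb E}[c^\circ x].$$
This pair has $r=0$ and $r_1=\zeta_1$. So $f=f^\circ$, and (C2) holds by (F2).

We check (C1). On $O$ we have $|\omega f^\circ|\le|c^*|$. Hence $|c^\circ|\le2|c^*|$ everywhere, and $\hat{\mathbb E}\psi(c^\circ)\le400\tau\le\rho$. Moreover,
$$v^\circ=\mathbb E[\alpha^*x]+\bigl(\hat{\mathbb E}[c^*x]-\mathbb E[c^*x]\bigr)+\hat\Sigma_OP\zeta_1.$$
By (1), the first term has norm at most $\gamma/B\le\theta/(3B)$. By (6), (F1), (F3) and (F4), each other term has squared norm at most
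$$\frac{120000\,\tau}{n}\le\frac{300\rho}{n}\le\frac{\rho\kappa}{9}=\frac{\theta^2}{9B^2}.$$
So $\|v^\circ\|\le\theta/B$.

We check (C3). On $O$ we have $a_i=\alpha_i^*$. Off $O$ we have $a_i=\alpha_i^*-\omega_if_i^\circ$ with $\omega_i\le2|\alpha_i^*|$. In both cases $a_i=(1+s_i)\alpha_i^*$ for some $|s_i|\le2\theta$. Multiply the first relation in (1) by $1+s_i$ and use $h\ge0$:
$$a_it\le(1+2\theta)h(t)-(1-2\theta)h(0)+2b\qquad\text{for all }t.$$
Thus $\varphi(a_i)\le2\theta h(0)+2b$, and (C3) follows from (F5).

*Every feasible pair has small $r$.* Let $(c,v)$ be the pair found in step 3. Since $g=v^\circ-\hat{\mathbb E}[c^\circ x]$,
$$r=\hat{\mathbb E}[(c-c^\circ)x]-(v-v^\circ).$$
Put $t_i=\langle x_i,Pr\rangle=f_i-f_i^\circ$. Then $|t_i|\le2\theta\le1$, and
$$\hat{\mathbb E}[\omega t^2]=\langle Pr,\hat\Sigma Pr\rangle\le\|r\|_P^2.$$
Both $\|v\|_P$ and $\|v^\circ\|_P$ are at most $\theta/(B\sqrt\kappa)=\sqrt\rho$. Applying Lemma 4 to $c$ and to $c^\circ$ gives
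$$\|r\|_P^2=\hat{\mathbb E}[(c-c^\circ)t]-\langle v-v^\circ,Pr\rangle\le2\rho+4\sqrt\rho\,\|r\|_P.$$
Therefore $\|r\|_P^2\le20\rho$. By Lemma 3, $U\le31\rho$ except with probability $0.01$. The total failure probability is at most $0.07$. □

## 4 Sampling with a guarantee

### 4.1 A certified geometric schedule

Suppose that the database holds $N$ examples and that the learner always returns a model of norm at most $\sqrt{2N}$. This is true of the minimizer of
$$\sum_{i\le n}\ell_{z_i}(\langle w,x_i\rangle)+\frac{\lambda_n}{2}\|w\|^2$$
whenever $\lambda_n\ge n/N$, as comparison with $w=0$ shows. Take $B=\sqrt{8N}$. Any two of the learner's models are then within distance $B$ of each other. Figure 2 gives the sampler.

> Let $n_0\ge3$ be the least integer that satisfies (2), and let $n_i=2^in_0$.
>
> For $i=0,1,2,\dots$:
>
> 1. Let $k_i$ be the least odd integer that is at least $4\ln(2(i+1)^2/\delta)$.
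> 2. If fewer than $(1+4k_i)n_i$ unused examples remain, train on all $N$ examples and return that model.
> 3. Train a model on $n_i$ unused examples.
> 4. Test it $k_i$ times on unused examples, with block size $n_i$.
> 5. Return the model if a majority of the tests accept.

*Figure 2: Certified progressive sampling*

**Theorem 2** *Consider a loss as in section 2 and a learner whose models have norm at most $\sqrt{2N}$.*

*(a) For every distribution, with probability at least $1-\delta$, the returned model has risk at most $\varepsilon$ above that of the model trained on all $N$ examples.*

*(b) Fix $A,\beta>0$, $\varepsilon$ and $\delta$. Suppose that for every $n\le N$, the model trained on $n$ examples has expected remaining gain at most $An^{-\beta}$. With probability at least $1-2\delta$, the number of examples used is*
$$\tilde O\bigl(N^{\max\{2/3,\ 1/(1+\beta)\}}\bigr)\quad\text{for the logistic loss,}$$
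$$\tilde O\bigl(N^{\max\{2/3,\ 2/(2+\beta)\}}\bigr)\quad\text{for a loss with an $H$-Lipschitz derivative, $H$ fixed.}$$

**Proof:** Condition on the model trained at stage $i$. If either hypothesis of Theorem 1 applies, Hoeffding's inequality shows that the majority contradicts the corresponding conclusion with probability at most $e^{-0.32k_i}\le\delta/(2(i+1)^2)$. These probabilities sum to less than $\delta$. Outside these events, an accepted model has remaining gain at most $\varepsilon$. The full-data model lies in its ball, which proves (a).

For (b), consider a stage with size $n$. By Markov's inequality, its model has $\gamma\le An^{-\beta}/\delta$ with probability at least $1-\delta$. Also $\rho=\theta^4n/(80N\ln n)$.

By Lemma 1, the hypotheses of Theorem 1(b) then hold once $n^{1+\beta}\ge CN\ln N$ for the logistic loss. For the other losses they hold once $n^{1+\beta/2}\ge CN\ln N$. Here $C$ depends only on the fixed parameters.

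Let $n$ be the first schedule point that meets the relevant condition. The stages up to this one use $O(n\log\log N)$ examples, and $n_0=O(N^{2/3}\log N)$. For large $N$ this total is less than $N$, so step 2 does not intervene. □

The hypothesis in (b) holds whenever the expected risk is within $An^{-\beta}$ of $\inf_wL(w)$. The sampler does not need to know $A$ or $\beta$, and (a) holds even if no such bound exists. When $\beta\ge1$, both bounds are $\tilde O(N^{2/3})$.

### 4.2 Losses that are not functions of one score

The test also certifies exact minimizers in general convex problems, including multiclass ones.

**Corollary 1** *Let $F(w;z)$ be nonnegative, convex, differentiable and 1-Lipschitz in $w$, with $F(0;z)\le1$. Let $B\ge\max(1,\|w_0\|)$. There is a test that uses $O(B^{4/3}\varepsilon^{-2}\ln(2B/\varepsilon))$ examples and has the following properties. It accepts with probability at least $0.9$ if $w_0$ minimizes $\mathbb EF$ over $\mathbb R^d$. It accepts with probability at most $0.1$ if some model within distance $B$ is better by more than $\varepsilon$.*

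**Proof:** Use the truncated linear model of Asi and Duchi [3]. Put $x=\nabla F(w_0;z)$ and
$$\ell_z(t)=\max\{0,\ F(w_0;z)+t-\langle w_0,x\rangle\},$$
and take $\alpha=1$. Then $\ell_z(\langle w,x\rangle)\le F(w;z)$, with equality at $w_0$. The assumptions of section 2 hold, and the remaining gain for $\ell$ is at least that for $F$.

If $w_0$ minimizes $\mathbb EF$, then $\mathbb Ex=0$. We may then take $\Delta=0$ and $\alpha^*=1$, so that $\gamma=\tau=0$. Apply Theorem 1. □

Nonnegativity is essential. For the signed loss $yw$ in one dimension, certification must distinguish a fair coin from one with bias of order $\varepsilon/B$. That takes order $B^2/\varepsilon^2$ examples.

## 5 Can any procedure stop sooner?

We now show that both terms in the logistic bound are needed. The procedure may choose its own stopping time and may return any model.

**Theorem 3** *There are constants $c_0>0$ and $B_0$ for which the following holds. Let $B\ge B_0$, $\gamma_0\in[0,1]$ and $d=\lfloor B^2\rfloor$. Suppose that, for the logistic loss and every distribution, a sequential randomized procedure returns with probability at least $0.9$ a model $w$ with*
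$$L(w)\le\min_{\|w'\|\le B}L(w')+0.1.$$
*Then there is a distribution with $L(0)-\inf_wL(w)\le\gamma_0$ on which, with probability at least $3/4$, the procedure reads more than*
$$c_0\Bigl(B^{4/3}+\frac{\gamma_0B^2}{\ln B}\Bigr)$$
*examples.*

**Proof:** We construct two priors on distributions, $\mathcal H_0$ and $\mathcal H_1$. Each of the $d$ basis vectors, which we call *categories*, independently receives a rate and a type. A *mixed* category has fair-coin labels. A *pure* category has one constant label, chosen uniformly. A category is sampled with probability proportional to its rate. The smallest rate is $\lambda_0$, and categories with that rate are *light*. All $o(1)$ terms refer to $B\to\infty$.

Draw a Poisson number of examples, with mean equal to the sum of the rates. The pairs of label counts are then independent across categories. Let $M_\lambda$ and $V_\lambda$ be the laws of such a pair for a mixed and a pure category of rate $\lambda$. Then
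$$V_\lambda-M_\lambda=\sum_{i\ge2}e^{-\lambda}\frac{\lambda^i}{i!}\,\sigma_i.\tag{7}$$
Here $\sigma_i$ is a difference of two probability vectors on the splits of $i$ examples between the labels, and it does not depend on $\lambda$. The terms $i=0,1$ vanish because a single label is uniform under either type. We use one of two constructions.

*First construction, for $\gamma_0B^2/\ln B\le B^{4/3}$.* Let $\lambda_0=d^{-1/3}/100$. With probability $\lambda_0$, a category has rate 1 and is mixed. Otherwise it is light, and it is mixed under $\mathcal H_0$ and pure under $\mathcal H_1$.

Under $\mathcal H_0$, every split of $i$ examples has probability at least $\lambda_0e^{-1}2^{-i}/i!$. By (7) and $\|\sigma_i\|_2^2\le2$, the $\chi^2$ divergence for one category is at most
$$\frac{2e}{\lambda_0}\sum_{i\ge2}\frac{(2\lambda_0^2)^i}{i!}\le20\lambda_0^3.$$
The total variation distance between the full count vectors is thus at most $\frac12(e^{20d\lambda_0^3}-1)^{1/2}<0.01$.

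*Second construction, for the remaining case.* Put
$$m=\lceil\log_2d\rceil+10,\qquad\eta=\frac{\gamma_0}{10^5},\qquad\lambda_0=\frac{\eta}{24m},\qquad\lambda_j=\lambda_0\Bigl(1+\frac{j^2}{\eta}\Bigr)\quad(j\le m).$$
All these rates are at most $m/12$. Let $\nu_j=1/\prod_{i\ne j}(\lambda_i-\lambda_j)$, where $i$ ranges over $0,\dots,m$. Up to a common sign these are divided-difference weights, so they annihilate polynomials of degree below $m$. Moreover $\nu_0>0$, and for $j\ge1$,
$$\frac{|\nu_j|}{\nu_0}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2.$$

Give a category rate $\lambda_j$ with probability $\pi_j\propto|\nu_j|/\lambda_j^2$. Under $\mathcal H_1$ it is pure exactly when $\nu_j>0$. Under $\mathcal H_0$ it is pure exactly when $\nu_j<0$. The bound on $|\nu_j|$ gives
$$\pi_0\ge1-3\eta^2,\qquad\sum_{j\ge1}\pi_j\lambda_j\le4\eta\lambda_0.\tag{8}$$

The two laws for one category differ by $\sum_j\pi_j\operatorname{sign}(\nu_j)(V_{\lambda_j}-M_{\lambda_j})$. Expand $e^{-\lambda}$ in (7). The powers $\lambda^q$ with $2\le q\le m+1$ cancel, so the $\ell_1$ norm of the difference is at most
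$$2\sum_{q\ge m+2}\frac{(2\lambda_m)^q}{q!}\le2\sum_{q\ge m+2}2^{-q}=2^{-m}.$$
Summing over the categories again gives total variation below $0.01$.

*Completing the argument.* In both constructions $d\lambda_0\to\infty$. Call a distribution *typical* if:

* at least $0.99d$ categories are light;
* the light categories have total probability at least $0.49$; and
* the pure categories that are not light have total probability at most $\gamma_0/200$.

Under either prior, the first property has probability $1-o(1)$, and all three have probability at least $0.99-o(1)$. This follows from binomial concentration and, in the second construction, from Markov's inequality applied to (8).

Let $n=\lfloor d\lambda_0/2\rfloor$. The Poisson sample has at least $n$ examples with probability $1-o(1)$, and its order is uniform given the counts. So the laws of the first $n$ examples under the two priors differ by at most $0.01+o(1)$.

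Measure a model's gain relative to $L(0)=\ln2$. On a mixed category the gain is at most $0$. On a pure category with label $y$ and weight $u$, it is
$$\ln\bigl(1+y\tanh(u/2)\bigr)\le y\tanh(u/2).$$
For a typical distribution under $\mathcal H_1$, give each light category its label as its weight. This model has norm at most $B$ and gains more than $0.18$.

Now consider a model computed from the first $n$ examples. The light categories seen so far have total probability $o(1)$. The labels of the unseen light categories are still independent and uniform. Their contribution to the gain is therefore bounded by a centered sum with variance at most $1/(0.99d)$. The other pure categories contribute at most $0.005$. So the model gains less than $0.02$ with probability $1-o(1)$, and it misses the guarantee.

It follows that under $\mathcal H_1$ the procedure stops within $n$ examples with probability at most $0.11+o(1)$. Under $\mathcal H_0$ this probability is at most $0.12+o(1)$. For large $B$, some typical distribution under $\mathcal H_0$ therefore has stopping probability below $1/4$.

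The light categories of that distribution are mixed, so $L(0)-\inf L\le\gamma_0$. Finally, $n$ has order $B^{4/3}$ in the first construction and order $\gamma_0B^2/\ln B$ in the second. □

The same lower bound applies to tests with tolerance $0.1$. Given such a test, run it a constant number of times on $w_0=0$. Return $0$ if a majority accept, and otherwise learn from $O(B^2)$ examples. This procedure meets the hypothesis of Theorem 3. At this tolerance, and for $\gamma$ below a small constant, the cost of certifying logistic regression is therefore
$$\tilde\Theta\bigl(B^{4/3}+\gamma B^2\bigr).$$

The case $\gamma_0=0$ limits what can be hoped for in the framework of [17]. The zero model is optimal, so an oracle would need no training examples. Every procedure with the guarantee must nevertheless read order $B^{4/3}$, or $N^{2/3}$, examples on some such distribution.

## 6 Other related work

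John and Langley [13] stop sampling by extrapolating a fitted learning curve. Distribution-free stopping rules have been built from Rademacher averages [10, 14] and from the optimum of a sample problem [5, 16]. Section 3.1 gives a converged instance on which certificates of these two kinds need order $B^2$ examples, while ours needs $\tilde O(B^{4/3})$. Recent work gives anytime-valid certificates along a run of stochastic gradient descent [1, 2]. We know of no earlier rule that is valid for all distributions and guarantees a polynomial saving on every converged logistic regression problem.

Kong and Valiant [15] showed that attainable performance can be estimated from fewer examples than learning requires. Their classification results assume Gaussian features and a correctly specified logistic model. Wang and Xu [20] analyze the instability of extrapolating ridge bias curves and use products of outcomes to estimate what remains to be learned. These works estimate the remaining gain whatever its size. We only certify that it is small, and we make no such distributional assumptions.

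When the features are orthonormal, our problem is closely related to testing whether two discrete distributions are close. The exponent $2/3$ for that problem is due to Batu et al. [4], Valiant [19] and Chan et al. [8]. Canonne, Jain, Kamath and Li [7] determined its dependence on tolerance. These are the closest earlier results. The two constructions in Theorem 3 adapt their masking and moment-matching methods (see also [21]). The main new result here is Theorem 1, which attains the same exponents for logistic risk with arbitrarily correlated features.

Several parts of the test have precedents. Regularized covariance normalization is used in kernel two-sample tests [11, 12], and it is a matrix analogue of the flattening of Diakonikolas and Kane [9]. Constraint (C2) is modeled on the Dantzig selector [6]. A normalized gradient statistic alone does not bound the remaining gain, because a competing model may have scores of order $B$ where the loss has almost no curvature. The adjusted slopes and constraint (C3) deal with such competitors.

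## 7 Conclusion

For convex linear models with bounded features and a nonnegative Lipschitz loss, convergence can be certified without assuming that the learning curve is well behaved. For logistic regression, at a fixed tolerance and against all models of norm $O(\sqrt N)$, the cost is $\tilde\Theta(N^{2/3}+\gamma N)$ examples when the remaining gain $\gamma$ is small. With a geometric schedule, any power-law approach to the optimum then gives a polynomial saving in examples.

Several limits remain. The guarantee concerns expected loss rather than classification accuracy. We have not optimized the constants, the dependence on $\varepsilon$, or the time needed to solve the convex program, and we report no experiments. For the hinge loss, early stopping is guaranteed only when few slopes differ from their optimal values. Two natural next problems are to decide whether the factor $\sqrt\gamma$ is necessary for general smooth losses, and to make the test as fast as one training run on the same sample.
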